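# Finite Dimensional Koopman Form with One Scheduling Variable for Polynomial Systems with Finitely Many Complex Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact finite dimensional Koopman forms with a constant state matrix exist only for special polynomial systems, such as lower triangular ones. We show that a single scalar gain removes the need for such structure. Every autonomous continuous-time polynomial system with finitely many complex equilibria has a global polynomial lifting $z$, containing the state, that satisfies $\dot z=(A_0+pA_1)z$ exactly, where $p$ is one of the lifted coordinates. If the complex equilibria form a set of dimension $k\ge1$, then $k$ scheduling variables suffice, and some systems need $k$. The scheduling variable can also be prescribed: for any nonconstant polynomial output $y$, such as a single state, a generic polynomial system of given degree has an exact form $\dot z=A(y)z$ with $A$ polynomial. For a linear output and a generic system, almost every trajectory can then be recovered from noise-free output data by linear least squares. The liftings can be large, and we do not minimize their dimension.

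## 1. Introduction

Linear models come with systematic tools for analysis, estimation and control, while most physical systems are nonlinear. A linear model that reproduces a nonlinear system on its whole state space is therefore valuable, provided that it has finite order and no truncation error.

The Koopman framework seeks such models by following functions of the state, called observables (Brunton et al., 2022). Iacob et al. (2023) ask when finitely many observables describe a system exactly, and prove that they do for lower triangular polynomial systems. Related constructions cover systems whose dependency graph has constant cycle weights (Belabbas and Chen, 2023) and block-oriented networks without feedback (Iacob et al., 2025). Such classes are necessarily thin. A *linear time invariant* (LTI) form with polynomial observables that include the state makes the flow polynomial, which forces constant divergence (Bass and Meisters, 1985). Further obstructions come from multiple limit sets (Liu et al., 2025) and, for bilinear forms, from Lie brackets (Katayama and Susuki, 2026).

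At the other extreme, every polynomial system can be lifted to a quadratic one (Kerner, 1981; Ohtsuka, 2005). This gives a *linear parameter varying* (LPV) model (Tóth, 2010), but all lifted coordinates may be needed as scheduling variables. Their number drives the cost of LPV design and is commonly reduced by approximation (Kwiatkowski and Werner, 2008). Observer theory asks the related question of when a system becomes linear once its output is known. Linearization up to output injection requires restrictive conditions (Krener and Isidori, 1983; Jouan, 2003). Guillaume and Rouchon (1998) study coordinate changes that lead to an output dependent state matrix, and settle the case of two states. General immersions retain a triangular nonlinearity (Besançon and Ţiclea, 2007) or use a map that is usually not polynomial and must be inverted nonlinearly (Andrieu and Praly, 2006). Lifted models that are linear given the output have also been fitted to data (Chen et al., 2024).

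The present paper shows that one scheduling variable is usually enough for exactness, whatever the number of states and the degree. Theorem 3 gives an affine form with one designed scheduling variable for every polynomial system with finitely many complex equilibria, and a sharp bound for all other polynomial systems in terms of their equilibrium set. Theorem 5 shows that a prescribed output can do the scheduling, with polynomial dependence, under a generic condition on the highest degree terms. We also treat state reconstruction, and inputs that enter through lower degree terms, at the price of dependence on input derivatives. To our knowledge, no earlier result gives exact forms containing the state for generic polynomial systems with a number of scheduling variables independent of the dimension.

Section 2 develops the construction and proves these results. Section 3 works out a limit cycle oscillator, and Section 4 discusses the limitations that remain.

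## 2. Finite dimensional embedding

We first define scheduled Koopman forms and give a general procedure that closes a finite set of observables. We then apply it to designed scheduling variables, to measured outputs and to systems with inputs.

### 2.1 Koopman framework

Let $R=\mathbb R[x_1,\dots,x_n]$ and consider

$$\dot x=f(x),\qquad f\in R^n. \tag{1}$$

The Koopman generator acts on $R$ as the derivation $\mathcal L\phi=\frac{\partial\phi}{\partial x}f$. Given $p=(p_1,\dots,p_s)\in R^s$, an *exact form scheduled by $p$* consists of a finite vector $\Phi$ of polynomials, with $x_1,\dots,x_n$ among its entries, and a polynomial matrix $A$ in $s$ variables, such that

$$\mathcal L\Phi(x)=A(p(x))\,\Phi(x)\qquad\text{for all }x. \tag{2}$$

Along every solution of (1), $z=\Phi(x)$ then satisfies $\dot z=A(p)z$, and the state is read off linearly. If the $p_i$ are entries of $\Phi$, this is a closed differential equation for $z$. The case $s=0$ is the LTI form of Iacob et al. (2023).

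Being a polynomial identity, (2) also holds on $\mathbb C^n$. A property is *generic* if it holds outside a proper algebraic subset of the coefficient space.

### 2.2 Exact finite embedding procedure

A set of monomials of bounded degree usually fails to close, because differentiation raises the degree. We will correct each offending polynomial by a multiple of $p$, so that its $\mu$-th derivative becomes divisible by $p^K$ up to terms of low degree. Moving $p^K$ into the state matrix then lowers the degree again.

For this to work, $\mu$ must not grow with $K$. The following lemma provides that independence. It is related to the classical study of the differential ideal generated by $y^K$ (Levi, 1942), where the number of differentiations is unrestricted.

**Lemma 1.** *Let $L$ be a derivation of a commutative real algebra $G$, let $y\in G$, and let $\mu,K\ge1$ be integers. Then the subspace*

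$$Q=L^\mu(yG)+y^KG$$

*contains a power of the ideal $(y,Ly,\dots,L^\mu y)$.*

**Proof.** Write $y_k=L^ky$ and $I_m=(y_0,\dots,y_m)$. We show by induction on $m$ that $Q$ contains a power of $I_m$. Clearly $I_0^K\subseteq Q$. Let $1\le m\le\mu$ and suppose that $I_{m-1}^c\subseteq Q$. Since $I_m^{b+c}\subseteq I_{m-1}^c+y_m^bG$, it suffices to find $b$ with $y_m^bG\subseteq Q$.

- *A model identity.* Take indeterminates $Y_0,\dots,Y_m$ and grade them by giving $Y_k$ the *level* $m-k$. The derivation $\Delta=\sum_{k<m}Y_{k+1}\,\partial/\partial Y_k$ lowers the level by one. We claim that, for each monomial $M$ in $Y_0,\dots,Y_{m-1}$ of level $r$, there are an integer $a\ge0$ and a polynomial $q$ of pure level $r+\mu-m$ with

  $$\Delta^\mu(Y_0q)=Y_m^aM. \tag{3}$$

  First set $Y_m=1$. Let $E_r$ be the finite dimensional space of polynomials of level $r$ in the remaining variables. The map $\exp(t\Delta)$ is an injective ring homomorphism into polynomials in $t$, and it sends $Y_0$ to a polynomial of degree $m$ in $t$. For $q\ne0$, the image of $Y_0q$ therefore has degree at least $m$, so $\Delta^m(Y_0q)\neq0$. Thus $q\mapsto\Delta^m(Y_0q)$ is an injective, hence bijective, map of each $E_r$ to itself.

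  Moreover, $\Delta:E_{r+1}\to E_r$ is onto, because $\Delta Y_{m-1}=1$ gives

  $$\phi=\Delta\sum_{j\ge0}\frac{(-1)^j}{(j+1)!}\,Y_{m-1}^{j+1}\Delta^j\phi .$$

  Hence $\Delta^\mu(Y_0q)=M$ has a solution $q\in E_{r+\mu-m}$. Homogenize $q$ with $Y_m$. As $\Delta$ preserves the ordinary degree and $\Delta Y_m=0$, this yields (3).

- *Transfer to $G$.* Put $\mathbf y=(y_0,\dots,y_m)$. Let $J_r$ be the ideal generated by the monomials in $y_0,\dots,y_{m-1}$ of level at least $r$, with $J_r=G$ for $r\le0$. If $S$ is a polynomial of pure level $r$, $\phi\in G$ and $b\ge1$, the product rule gives

  $$L\big(S(\mathbf y)y_m^b\phi\big)\in(\Delta S)(\mathbf y)\,y_m^b\phi+y_m^{b-1}J_r .$$

  In particular, $L(y_m^bJ_r)\subseteq y_m^{b-1}J_{r-1}$. Apply these two rules $\mu$ times, starting from $S=Y_0q$, which has level $r+\mu$. By (3), for every $b\ge0$,

  $$L^\mu\big(y\,q(\mathbf y)\,y_m^{b+\mu}\phi\big)\in y_m^{a+b+\mu}M(\mathbf y)\,\phi+y_m^bJ_{r+1}. \tag{4}$$

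- *Descent.* The left side of (4) lies in $Q$, and only finitely many monomials $M$ have level $r$. Hence $y_m^bJ_{r+1}\subseteq Q$ implies $y_m^{b'}J_r\subseteq Q$ for some $b'\ge b$. Every variable has level at most $m$, so $J_{mc}\subseteq I_{m-1}^c\subseteq Q$. Descending from $r=mc$ to $r=0$ gives $y_m^bG\subseteq Q$ for some $b$. ∎

We need a flexible notion of degree. Choose a finite list of polynomials $\xi_l$ that includes $x_1,\dots,x_n$, and give each a positive integer weight $\omega_l$. Let $P_j$ be the span of the products of the $\xi_l$ of total weight at most $j$, with $P_0=\mathbb R$ and $P_j=0$ for $j<0$. These spaces are finite dimensional and their union is $R$. The graded algebra

$$G=\bigoplus_jG_j,\qquad G_j=P_j/P_{j-1},$$

is generated by the classes $\bar\xi_l\in G_{\omega_l}$. Fix an integer $\delta\ge1$ such that

$$\mathcal L\xi_l\in P_{\omega_l+\delta}\qquad\text{for all }l. \tag{5}$$

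Then $\mathcal LP_j\subseteq P_{j+\delta}$, and $\mathcal L$ induces a derivation $L$ of $G$ with $LG_j\subseteq G_{j+\delta}$.

**Theorem 2.** *Let $p_i\in P_{e_i}$, with $e_i\ge1$, have the class $\bar p_i\in G_{e_i}$, for $i=1,\dots,s$. Suppose that, for some $\mu\ge1$, the ideal*

$$I=(L^k\bar p_i:\ 1\le i\le s,\ 0\le k\le\mu)$$

*contains a power of every $\bar\xi_l$. Then, for every sufficiently large $D$, system (1) has an exact form scheduled by $p$ in which $\Phi$ contains the $p_i$ and a basis of $P_D$, and $A$ has degree at most*

$$K=\big\lceil(\mu+1)\delta/e_{\min}\big\rceil,\qquad e_{\min}=\min_ie_i .$$

**Proof.**

- *Division with degree bounds.* Applying Lemma 1 to each $\bar p_i$ shows that $\sum_i\big(L^\mu(\bar p_iG)+\bar p_i^KG\big)$ contains a power of $I$. That ideal contains a power of every generator of $G$. For $D$ large, it therefore contains $G_j$ for all $j>D$. Taking homogeneous components gives

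  $$G_j=\sum_iL^\mu(\bar p_iG_{j-\mu\delta-e_i})+\sum_i\bar p_i^KG_{j-Ke_i},\qquad j>D. \tag{6}$$

  Removing the leading class of a polynomial by (6), and using induction on $j$, we obtain for all $j$

  $$P_j\subseteq\sum_i\mathcal L^\mu(p_iP_{j-\mu\delta-e_i})+\sum_ip_i^KP_{j-Ke_i}+P_D. \tag{7}$$

- *The observables.* Take $D$ large enough that $P_D$ also contains the states and the $p_i$. Extend a basis of $P_D$ successively to bases of $P_{D+1},\dots,P_{D+\delta}$. Let $v$ be an element added at stage $j$. Applying (7) to $\mathcal L^\mu v\in P_{j+\mu\delta}$ gives $b_i\in P_{j-e_i}$ and $c_0,\dots,c_s\in P_D$ such that

  $$\psi_v=v-\sum_ip_ib_i\qquad\text{satisfies}\qquad\mathcal L^\mu\psi_v=c_0+\sum_ip_i^Kc_i. \tag{8}$$

  Here $c_i\in P_D$ because $j+\mu\delta-Ke_i\le D$. Let $\Phi$ consist of the basis of $P_D$, the states, the $p_i$, and the chains $\psi_v,\mathcal L\psi_v,\dots,\mathcal L^{\mu-1}\psi_v$ for all added elements $v$.

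- *Closure.* The derivative of a chain element is the next element or is given by (8), so it has the form required in (2). The derivatives of the other entries lie in $P_{D+\delta}$. Since $v=\psi_v+\sum_ip_ib_i$, induction on $j=D,\dots,D+\delta$ shows that every element of $P_j$ is a combination of entries of $\Phi$ whose coefficients are polynomials in $p$ of degree at most $\lceil(j-D)/e_{\min}\rceil\le K$. This proves (2). ∎

Equation (8) is linear in the coefficients of the $b_i$ and $c_i$. Once $p$ is fixed, the lifting is therefore computed by increasing $D$ until finitely many linear systems become solvable.

### 2.3 A single scheduling variable

Let $\mathcal E=\{x\in\mathbb C^n:f(x)=0\}$. Dimensions are complex, and $\dim\emptyset=-1$.

**Theorem 3.**

*(a) Let $f$ be any polynomial vector field and let $s=\max\{1,\dim\mathcal E\}$. There are $p_1,\dots,p_s\in R$, a polynomial lifting $\Phi$ containing the states and the $p_i$, and constant real matrices $A_0,\dots,A_s$ such that*

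$$\mathcal L\Phi=(A_0+p_1A_1+\dots+p_sA_s)\,\Phi. \tag{9}$$

*In particular, one scheduling variable suffices if $\mathcal E$ is finite.*

*(b) For every $k\ge1$, there is a quadratic system with $\dim\mathcal E=k$ that has no exact form with fewer than $k$ scheduling variables. This remains true if $\Phi$, $p$ and $A$ are only required to be $C^1$.*

**Proof.** For (a), we may assume that $f\ne0$. Let $d\ge2$ bound its degree, let $|\cdot|$ be the maximum norm, and put

$$\Omega=\{x\in\mathbb C^n:\ |x|\ge1,\ \operatorname{dist}(x,\mathcal E)\ge1\},$$

where the distance to the empty set is infinite. The global Łojasiewicz inequality (Hörmander, 1958), applied to $\sum_j|f_j|^2$ on $\mathbb R^{2n}$, gives $c>0$ and an integer $\kappa\ge0$ with $|f(x)|\ge c|x|^{-\kappa}$ on $\Omega$. Set

$$\gamma=n^2(d-1)+n(n+1)(1+\kappa)+n,\qquad\delta=\gamma+(n+1)(d-1),$$

$$E=(2n+1)\delta,\qquad e=E+\gamma.$$

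Below, $c$ and $C$ denote positive constants independent of $x$. We first find real polynomials $p_i$ of degree at most $e$ such that

$$\max_{1\le i\le s,\ 0\le k\le n}|\mathcal L^kp_i(x)|\ge c|x|^E\qquad\text{for all large }x\in\mathbb C^n. \tag{10}$$

The argument is a version at infinity of the dimension counts used for generic observability (Aeyels, 1981).

- *Test polynomials.* Let $\Pi$ be the space of complex polynomials of degree at most $e$, with a fixed Hermitian norm. Define $j_x:\Pi\to\mathbb C^{n+1}$ by $j_xq=(\mathcal L^kq(x))_{k=0}^n$. For $x\notin\mathcal E\cup\{0\}$, choose indices $a,b$ with $|x_a|=|x|$ and $|f_b(x)|=|f(x)|$, and let

  $$q_l(X)=X_a^{e-n}(X_b-x_b)^l,\qquad l=0,\dots,n.$$

  The matrix $[\mathcal L^kq_l(x)]_{k,l}$ is triangular with diagonal entries $l!\,x_a^{e-n}f_b(x)^l$, so $j_x$ is onto.

  On $\Omega$, these diagonal entries have modulus at least $c|x|^{e-n-\kappa n}$, all entries have modulus at most $C|x|^{e+n(d-1)}$, and $\|q_l\|\le C|x|^n$. By Cramer's rule, $j_x$ has a right inverse of norm at most $C|x|^{\gamma-e}$. Hence

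  $$|j_xq|\ge c|x|^E\operatorname{dist}(q,\ker j_x),\qquad x\in\Omega,\ q\in\Pi. \tag{11}$$

- *Away from the equilibria.* Consider the graph of $x\mapsto\ker j_x$ over $\mathbb C^n\setminus(\mathcal E\cup\{0\})$. Take its Zariski closure in the product of $\mathbb P^n$ and the Grassmannian of subspaces of $\Pi$ of codimension $n+1$. This closure is irreducible of dimension $n$, so its part over the hyperplane at infinity has dimension at most $n-1$. The subspaces occurring in that part therefore lie in a proper algebraic subset of $\Pi$.

  If $p_1$ is outside this subset, compactness gives $\operatorname{dist}(p_1,\ker j_x)\ge c$ for all large $x\notin\mathcal E$. By (11), inequality (10) then holds on $\Omega$.

- *Near the equilibria.* The set $\mathcal E_\infty$ of points at infinity of $\mathcal E$ has dimension at most $s-1$. For generic $(p_1,\dots,p_s)\in\Pi^s$, the parts of degree $e$ thus have no common zero on $\mathcal E_\infty$. A sequence that tends to infinity within distance one of $\mathcal E$ has all its projective limit points in $\mathcal E_\infty$. Hence $\max_i|p_i(x)|\ge c|x|^e$ for all large $x\notin\Omega$.

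  Real tuples are Zariski dense in $\Pi^s$, so one real tuple meets both generic requirements. This proves (10).

- *Integral equations.* We use the standard passage from growth to integral dependence (compare Płoski, 1985). Let $F$ be the vector of the $F_{ik}=\mathcal L^kp_i$ with $0\le k\le n$. By (10), $|x_j^E|\le C\max\{1,|F(x)|\}$ on $\mathbb C^n$. Thus the closure of the image of $x\mapsto(1:F(x):x_j^E)$ in projective space misses the point $(0:\dots:0:1)$.

  The image is constructible, so its Euclidean and Zariski closures agree. Some homogeneous polynomial, of degree $\nu$ say, therefore vanishes on the image but not at that point. After normalizing it and taking real parts of its coefficients, we get

  $$x_j^{E\nu}+\sum_{l=1}^{\nu}a_l(F)\,x_j^{E(\nu-l)}=0,\qquad\deg a_l\le l. \tag{12}$$

- *Application of Theorem 2.* Take as generators the $x_j$, with weight $1$, and the $F_{ik}$, with weight $(n+1+k)\delta\le E$. Condition (5) holds for $x_j$ because $d\le1+\delta$. It holds for $F_{ik}$ with $k<n$ because $\mathcal LF_{ik}=F_{i,k+1}$. It holds for $F_{in}$ because $\mathcal LF_{in}$ has ordinary degree at most $e+(n+1)(d-1)=E+\delta$.

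  Let $\mu=n$ and $e_i=(n+1)\delta$. Then $\bar F_{ik}=L^k\bar p_i\in I$. Every monomial in (12) has weight at most $E\nu$. Apart from the first, those of weight exactly $E\nu$ contain a factor $F_{ik}$. Taking classes in $G_{E\nu}$ gives $\bar x_j^{E\nu}\in I$. Theorem 2 now applies with $K=1$, which proves (a).

- *The lower bound.* Consider the system

  $$\dot\theta_i=0,\qquad\dot\rho_{ij}=\theta_i\rho_{ij}+\rho_{ij}^2,\qquad1\le i,j\le k.$$

  Its equilibria are given by $\rho_{ij}\in\{0,-\theta_i\}$, so $\dim\mathcal E=k$. Suppose that (2) holds with $C^1$ data and $s<k$. At the equilibrium $x_\theta=(\theta,0)$, the Jacobian of $f$ acts as multiplication by $\theta_i$ on the span of the $k$ directions $\rho_{i1},\dots,\rho_{ik}$. This span contains some $v\ne0$ with $\frac{\partial p}{\partial x}(x_\theta)v=0$.

  Differentiate (2) at $x_\theta$ in the direction $v$, which is allowed because $f(x_\theta)=0$. With $v'=\frac{\partial\Phi}{\partial x}(x_\theta)v$, we obtain $\theta_iv'=A(p(x_\theta))v'$. Since $\Phi$ contains the state, $v'\ne0$. Every $\theta_i$ is thus an eigenvalue of $A(p(x_\theta))$, and the $C^1$ map $\theta\mapsto p(x_\theta)$ from $\mathbb R^k$ to $\mathbb R^s$ has finite fibres. This contradicts the rank theorem near a point of maximal rank, and (b) follows. ∎

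Thus a polynomial system with finite $\mathcal E$ is the restriction, to an invariant set, of a single-input bilinear system under linear output feedback. A generic $f$ of degree $d\ge2$ has finite $\mathcal E$ and nonconstant divergence, so its minimal number of scheduling variables is exactly one. The assumption on $\mathcal E$ can be dropped if the observables may vary periodically in time.

**Corollary 4.** *For every polynomial system (1), there are $\Phi$ and a scalar $p$, both polynomial in $(x,\cos t,\sin t)$, such that $\Phi$ contains the state and $\frac{d}{dt}\Phi=(A_0+pA_1)\Phi$ along all solutions, with $A_0,A_1$ constant.*

**Proof.** Append the equations $\dot\alpha=-\beta$, $\dot\beta=\alpha$ and $\dot\tau=\alpha^2+\beta^2-1$. The extended system has no complex equilibrium. Apply Theorem 3(a) and substitute the solution $(\alpha,\beta,\tau)=(\cos t,\sin t,0)$. ∎

### 2.4 Scheduling by a measured output

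The scheduling variable of Theorem 3 has high degree and need not be measurable. Now let an output $y=h(x)$ with nonconstant polynomial components be given.

Give the states positive integer weights $\omega_j$, and let $\delta\ge1$ be an integer such that each $f_j$ has weighted degree at most $\omega_j+\delta$. Let $f_j^\infty$ be the part of $f_j$ of exactly this weighted degree, and let $h_i^\infty$ be the part of $h_i$ of highest weighted degree $e_i$. We use the following condition.

> **(Z)** The only complex solution of $\dot x=f^\infty(x)$ along which $h^\infty(x)$ vanishes identically is $x\equiv0$.

**Theorem 5.**

*(a) If (Z) holds, then (1) has an exact form $\dot z=A(y)z$ scheduled by $y=h(x)$.*

*(b) Fix $d\ge2$ and any nonconstant scalar polynomial $h$. For generic $f$ of degree at most $d$, condition (Z) holds with unit weights and $\delta=d-1$.*

*(c) Suppose that $f$ is homogeneous of degree $d\ge2$, that $\mathcal E=\{0\}$, and that the $h_i$ are homogeneous. Then (Z), with unit weights and $\delta=d-1$, is also necessary for an exact form scheduled by $y$.*

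**Proof.**

- *Part (a).* Take the states as the only generators. Then $G=R$, the derivation $L$ is the Lie derivative along $f^\infty$, and $\bar h_i=h_i^\infty$. By analyticity, (Z) says that the origin is the only common complex zero of all $L^kh_i^\infty$. By the Nullstellensatz, the ideal generated by finitely many of them contains a power of each $x_j$. Theorem 2 applies with $p=h$.

- *Part (b).* By the same argument, (Z) is equivalent to the ideal $(L^kh^\infty:k\le\mu)$ containing all forms of degree $j$, for some $\mu$ and $j$. For fixed $\mu$ and $j$, this holds as soon as a suitable minor, polynomial in the coefficients of $f$, is nonzero. It therefore suffices to find one $f$ that satisfies (Z).

  Choose real linear coordinates with $h^\infty(1,0,\dots,0)\ne0$, and take $f^\infty=(x_2^d,\dots,x_n^d,0)$. For a nonzero solution, let $m$ be the largest index with $x_m\not\equiv0$. Then $x_m$ is constant, and $x_m,x_{m-1},\dots,x_1$ are polynomials in $t$ of strictly increasing degrees. The pure power of $x_1$ in $h^\infty(x(t))$ cannot be cancelled by the other monomials, so (Z) holds.

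- *Part (c).* Suppose that an exact form exists and that $h$ vanishes along a nonzero complex solution $x(t)$. Then $\dot z=A(0)z$, so $x(t)$ is an exponential polynomial whose exponents are eigenvalues of $A(0)$. By homogeneity, the same is true of the solution $\lambda x(\lambda^{d-1}t)$ for every $\lambda\neq0$. Hence the only exponent is zero, and $x(t)$ is a polynomial with some leading term $at^N$, $a\ne0$. Comparing the coefficients of $t^{dN}$ in (1) gives $f(a)=0$, a contradiction. ∎

Once $y(t)$ has been measured, the form in (a) is a known linear time-varying system. Its solutions need not lie in the image of $\Phi$, so it is not obvious that it still determines $x$. The next result shows that linear constraints are enough.

**Corollary 6.** *Assume (Z). Assume also that $qx_j=q_j$ for $j=1,\dots,n$, where $q\neq0$ and $q_1,\dots,q_n$ belong to the real algebra generated by the $\mathcal L^kh_i$. Then the exact form can be chosen together with constraints $H(y)z=\eta$, with $H$ affine and $\eta$ constant, that hold for $z=\Phi(x)$ and have the following property. If $x(t)$ solves (1) on $[0,T]$, with $T>0$ and $q(x(0))\ne0$, then every solution on $[0,T]$ of*

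$$\dot\zeta=A(y(t))\zeta,\qquad H(y(t))\zeta=\eta \tag{13}$$

*has $x(t)$ as its state entries. For a nonzero linear scalar output and $d\ge2$, both assumptions hold for generic $f$ of degree at most $d$.*

**Proof.**

- *The constraints.* Use the monomial basis of $P_D$. For each monomial in $P_{D-\delta}$, choose the row of $A$ to be the constant row that expands its derivative in this basis. Then $\zeta(t)$ defines a linear functional $\lambda_t$ on $P_D$, with $\frac{d}{dt}\lambda_t(v)=\lambda_t(\mathcal Lv)$ for $v\in P_{D-\delta}$. The constraints are

  $$\lambda_t(1)=1,\qquad\lambda_t(h_iv)=y_i(t)\lambda_t(v)\quad\text{for }v\in P_{D-e_i}.$$

- *Recovery.* Call $a\in P_\ell$ *known with loss $\ell$* if $\lambda_t(av)=a(x(t))\lambda_t(v)$ for all $t$ and all $v\in P_{D-\ell}$. Constants and the $h_i$ are known. So are sums and products of known polynomials, with the losses added. Differentiating the defining identity for $v\in P_{D-\ell-\delta}$, and cancelling the terms in $\mathcal Lv$, shows that $\mathcal La$ is known with loss $\ell+\delta$.

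  Thus $q$ and the $q_j$ are known, with losses independent of $D$. For $D$ large,

  $$q(x(t))\lambda_t(x_j)=\lambda_t(qx_j)=\lambda_t(q_j)=q(x(t))\,x_j(t).$$

  The analytic function $q(x(t))$ has only isolated zeros, so $\lambda_t(x_j)=x_j(t)$ throughout.

- *Genericity.* We may take $h=x_1$. Let $f_0=(x_2^d,\dots,x_n^d,1)$, which satisfies (Z) by the proof of Theorem 5(b). The components $X_j(t)\in R[t]$ of its flow have nonzero constant leading coefficients. Let $B_0$ be the algebra generated by the Lie derivatives of $x_1$ along $f_0$ of all orders $k\ge0$, so that $X_1\in B_0[t]$. If $X_j\in B_0[t]$, comparing coefficients from the top in $X_{j+1}^d=\dot X_j$ gives $X_{j+1}\in B_0[t]$. Hence $B_0=R$.

  Now regard the coefficients of $f$ as indeterminates. Let $S$ be their polynomial ring with the minor from Theorem 5(b) inverted, and let $\mathfrak m\subset S$ be the ideal of the point $f_0$. Let $B\subseteq S[x]$ be the $S$-algebra generated by the $\mathcal L^kx_1$. Over $S$, the leading forms $L^kx_1$ generate an ideal containing all forms of high degree. By induction on the degree, $S[x]$ is a finite $B$-module.

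  The equality $B_0=R$ means that $S[x]=B+\mathfrak mS[x]$. Nakayama's lemma, applied to $S[x]/B$, gives $q\in1+\mathfrak mB$ with $qS[x]\subseteq B$. This $q$ specializes to $1$ at $f_0$, and hence to a nonzero polynomial for generic $f$. ∎

Let $\Psi(t)$ be the transition matrix of $A(y(t))$. Under the assumptions of Corollary 6, the linear least squares problem

$$\min_{\zeta_0}\int_0^T\|H(y(t))\Psi(t)\zeta_0-\eta\|^2\,dt$$

has minimum zero, and every minimizer yields the true state trajectory. This reconstruction needs neither an initial guess nor derivatives of $y$.

### 2.5 Systems with input

A control affine term $g(x)u$ can be added to any of the above forms as in Iacob et al. (2023). It contributes $\frac{\partial\Phi}{\partial x}(x)g(x)u$, whose coefficient may depend on the whole state. To obtain scheduling by input and output signals only, consider

$$\dot x=f(x)+g(x,u),\qquad y=h(x), \tag{14}$$

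with $g$ polynomial and with the weights of Section 2.4.

**Theorem 7.** *Let $(f,h)$ satisfy (Z), and let each $g_j$ have weighted degree in $x$ smaller than $\omega_j+\delta$. Then there are an integer $r$, a polynomial lifting $z=\Phi(x,u,\dots,u^{(r)})$ containing the state, and a polynomial matrix $A$ such that*

$$\dot z=A(y,u,\dots,u^{(r)})\,z$$

*along every solution of (14) with smooth input. If Theorem 2 applies with $p=h$ and $\mu=1$, and each $g_j$ has weighted degree at most $\omega_j$ in $x$, then one can take $\Phi=\Phi(x)$ and $A=A(y,u)$.*

**Proof.** Let $\mathcal A=\mathbb R[u,\dot u,\ddot u,\dots]$, and let $\mathcal L_u$ be the total derivative along (14) on $\mathcal A[x]$. It differs from the $\mathcal A$-linear extension of $\mathcal L$ by a derivation that maps $\mathcal AP_j$ into $\mathcal AP_{j+\delta-1}$. Hence it induces the $\mathcal A$-linear extension of $L$ on $\mathcal A\otimes G$.

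Identity (6) remains true after tensoring with $\mathcal A$. Therefore (7) and (8) hold with $\mathcal L_u$ and $\mathcal AP_j$ in place of $\mathcal L$ and $P_j$, for the same finite set of elements $v$. The closure step of Theorem 2 then gives $\mathcal L_u\Phi=A\Phi$, where $A$ has entries in $\mathcal A[y]$. Only finitely many derivatives of $u$ occur.

For $\mu=1$, all entries of the autonomous lifting lie in $P_{D+\delta}$. Under the stronger assumption on $g$, the entries of $\frac{\partial\Phi}{\partial x}g$ lie in $\mathbb R[u]P_{D+\delta}$. By the closure step, they are combinations of entries of $\Phi$ with coefficients in $\mathbb R[y,u]$. ∎

## 3. Example

We now embed an oscillator with a limit cycle, first without and then with an input.

### 3.1 Autonomous case

Consider the Stuart–Landau oscillator with shear $\beta$, where $r^2=x_1^2+x_2^2$:

$$\dot x_1=x_1-r^2(x_1-\beta x_2),\qquad\dot x_2=x_2-r^2(x_2+\beta x_1),\qquad y=x_1. \tag{15}$$

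Solutions with $r>1$ escape in finite backward time, so there is no global LTI form containing the state.

With unit weights and $\delta=2$, we have $Ly=\beta x_2^3$ on $y=0$. For $\beta\neq0$, condition (Z) thus holds with $\mu=1$. For $\beta=0$, the line $y=0$ is invariant and carries solutions with finite escape time, which $\dot z=A(0)z$ cannot reproduce. Hence (15) has an exact form scheduled by $y$ if and only if $\beta\ne0$.

Take $\beta=1$. Performing only the cancellations that are needed gives a smaller lifting than the general procedure. Correct $x_2$ to $\sigma=x_2+y$, and $\sigma^2$ to $\psi=\sigma^2+2y^2$. Then $r^2=\psi-2y\sigma$ and

$$\dot\sigma=\sigma-2yr^2,\qquad\dot\psi=2\psi-8y^2r^2,\qquad\dot y=y+r^2(\sigma-2y).$$

Given $y$, the first two equations are linear in $(\sigma,\psi)$. The third introduces $\sigma\psi$, whose derivative introduces $\psi^2$. Using $\sigma^2=\psi-2y^2$, we find that

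$$z=[\,x_1\quad x_2\quad\psi\quad\sigma\psi\quad\psi^2\,]^\top$$

satisfies $\dot z=A(y)z$ exactly on all of $\mathbb R^2$. The matrix $A(y)$, of degree $4$, is listed in the Appendix.

### 3.2 Input-driven case

Add an input $u$ to the first equation of (15). The same lifting satisfies $\partial z/\partial x_1=N(y)z+b$, with $N$ and $b$ as in the Appendix. Therefore

$$\dot z=A(y)z+\big(N(y)z+b\big)u$$

holds for every locally integrable input. The only scheduling signals are $y$ and $u$.

## 4. Conclusion

Every polynomial system with finitely many complex equilibria has an exact finite dimensional Koopman form that is affine in one scheduling variable. For a larger equilibrium set, its dimension gives a sharp bound on the number of variables needed. For generic systems, any prescribed nonconstant polynomial output can do the scheduling, with polynomial dependence.

Several questions remain open. We have not optimized the lifted dimension, and condition (Z) is shown to be necessary only in the setting of Theorem 5(c). The general result with inputs uses their derivatives. Finally, treating the scheduling signal as free enlarges the set of trajectories, and neither the resulting conservatism nor the effect of measurement noise has been studied here.

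## References

Aeyels, D. (1981). Generic observability of differentiable systems. *SIAM J. Control Optim.*, 19, 595–603.

Andrieu, V. and Praly, L. (2006). On the existence of a Kazantzis–Kravaris/Luenberger observer. *SIAM J. Control Optim.*, 45, 432–456.

Bass, H. and Meisters, G. (1985). Polynomial flows in the plane. *Adv. Math.*, 55, 173–208.

Belabbas, M.-A. and Chen, X. (2023). A sufficient condition for the super-linearization of polynomial systems. arXiv:2301.04048.

Besançon, G. and Ţiclea, A. (2007). An immersion-based observer design for rank-observable nonlinear systems. *IEEE Trans. Autom. Control*, 52, 83–88.

Brunton, S.L., Budišić, M., Kaiser, E., and Kutz, J.N. (2022). Modern Koopman theory for dynamical systems. *SIAM Review*, 64, 229–340.

Chen, C., Chen, N., Zhang, Y., and Wu, J.-L. (2024). CGKN: A deep learning framework for modeling complex dynamical systems and efficient data assimilation. arXiv:2410.20072.

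Guillaume, D. and Rouchon, P. (1998). Observable systems transformable into implicit affine forms. In *Proc. IFAC NOLCOS*.

Hörmander, L. (1958). On the division of distributions by polynomials. *Ark. Mat.*, 3, 555–568.

Iacob, L.C., Schoukens, M., and Tóth, R. (2023). Finite dimensional Koopman form of polynomial nonlinear systems. arXiv:2301.06557.

Iacob, L.C., Tóth, R., and Schoukens, M. (2025). Exact finite Koopman embedding of block-oriented polynomial systems. arXiv:2507.15093.

Jouan, P. (2003). Immersion of nonlinear systems into linear systems modulo output injection. *SIAM J. Control Optim.*, 41, 1756–1778.

Katayama, N. and Susuki, Y. (2026). On Lie-algebraic conditions for finite-dimensional Koopman bilinear embeddings of control-affine systems. arXiv:2611.20438.

Kerner, E.H. (1981). Universal formats for nonlinear ordinary differential systems. *J. Math. Phys.*, 22, 1366–1371.

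Krener, A.J. and Isidori, A. (1983). Linearization by output injection and nonlinear observers. *Systems Control Lett.*, 3, 47–52.

Kwiatkowski, A. and Werner, H. (2008). PCA-based parameter set mappings for LPV models with fewer parameters and less overbounding. *IEEE Trans. Control Syst. Technol.*, 16, 781–788.

Levi, H. (1942). On the structure of differential polynomials and on their theory of ideals. *Trans. Amer. Math. Soc.*, 51, 532–568.

Liu, Z., Ozay, N., and Sontag, E.D. (2025). Properties of immersions for systems with multiple limit sets with implications to learning Koopman embeddings. *Automatica*, 176.

Ohtsuka, T. (2005). Model structure simplification of nonlinear systems via immersion. *IEEE Trans. Autom. Control*, 50, 607–618.

Płoski, A. (1985). On the growth of proper polynomial mappings. *Ann. Polon. Math.*, 45, 297–309.

Tóth, R. (2010). *Modeling and Identification of Linear Parameter-Varying Systems*. Springer.

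## Appendix A. Matrices

$$A(y)=\begin{bmatrix}
1+8y^2&4y^2&-4y&1&0\\
-4y^2&1&2y&-1&0\\
16y^3&16y^3&2-8y^2&0&0\\
-32y^4&0&16y^3&3-4y^2&-2y\\
0&0&0&32y^3&4-16y^2
\end{bmatrix},$$

$$N(y)=\begin{bmatrix}
0&0&0&0&0\\
0&0&0&0&0\\
6&2&0&0&0\\
0&4y&3&0&0\\
0&0&8y&4&0
\end{bmatrix},\qquad
b=\begin{bmatrix}1\\0\\0\\0\\0\end{bmatrix}.$$
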